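# The Median of a Multivariate Normal Vector and the Order Statistics Conjecture for Graph Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas and Ye proposed to round the semidefinite relaxation of maximum bisection by drawing a normal vector whose covariance is the optimal matrix and splitting it at its median. They conjectured a performance ratio close to 0.878. We disprove this conjecture for graphs with nonnegative weights, and show that, with ties broken at random, the worst-case expected ratio lies between $1/\pi$ and 0.46. Specifically, (a) on some instances with a unique semidefinite optimum, every possible output is worth at most $1/2+\epsilon$ of the best bisection, so repeated sampling does not help; (b) on others the expected ratio is below 0.46, which is worse than a random bisection; and (c) on every instance the expected value is at least $1/\pi$ of the semidefinite bound, and at least 0.424 of it if that bound is sufficiently close to the total weight. The guarantees come from a dimension-free inequality for the median of arbitrarily correlated standard normal variables. For covariance matrices of rank two we obtain the sharp form of this inequality.

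**Key words.** Graph bisection, semidefinite relaxation, order statistics, Gaussian isoperimetry, randomized rounding

## 1 Introduction

Given an even number $n$ of nodes and real weights $c_{ij}\ge 0$ of total $W=\sum_{i<j}c_{ij}$, the maximum graph bisection problem is

$$
\text{(GB)}\qquad
\begin{aligned}
Z_{GB}=\ \text{Maximize}\quad & \tfrac12\sum_{i<j}c_{ij}(1-x_ix_j)\\
\text{subject to}\quad & \sum_{j=1}^n x_j=0,\qquad x_j^2=1,\ j=1,\ldots,n.
\end{aligned}
$$

Without the linear constraint this is the max-cut problem, for which Goemans and Williamson [7] obtained the ratio

$$\alpha=\min_{-1\le t<1}\frac{2\arccos t}{\pi(1-t)}=0.8785\ldots$$

Their method takes the signs of a normal vector whose covariance solves a semidefinite relaxation. The resulting cut need not be balanced.

Bertsimas and Ye [2] suggested comparing the coordinates with their median instead of with zero. Their Heuristic H3 always returns a bisection. The relaxation forces the sample mean to vanish, and they reasoned that the median should then be small too. On this basis, and on good experimental results, they conjectured a ratio close to 0.878. They identified the median of correlated variables as the obstacle to an analysis.

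Other methods have been analyzed. Frieze and Jerrum [6] obtained 0.651 by repairing the sign cut, and Ye [12] and Feige and Langberg [5] raised this to 0.699 and 0.7028. Using higher-order relaxations, Raghavendra and Tan [10] obtained 0.85, and Austrin, Benabbas and Georgiou [1] obtained 0.8776. Integrality gaps are given by Guruswami et al. [8] and Brakensiek et al. [4]. These compare $Z_{GB}$ with the semidefinite bound $Z_{SD}$, and so do not tell us how close H3 comes to $Z_{GB}$. We know of no earlier constant guarantee for H3, and of no earlier counterexample to the conjecture.

Writing $Z_H$ for the value of the bisection returned by H3, we prove the following.

1. **The conjecture is false, even with repetition.** For every $\epsilon>0$ there is a weighted graph whose relaxation has a unique optimum and for which $Z_H\le(1/2+\epsilon)Z_{GB}$ in every outcome (Theorem 3). There are also weighted graphs with a unique optimum and $\mathrm E[Z_H]<0.46Z_{GB}$ (Corollary 2). A uniformly random bisection has expected value above $Z_{GB}/2$, so on these graphs solving the relaxation does harm.

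2. **The heuristic nevertheless has a constant ratio.** For any correlation matrix, with ties broken at random, the median separates two coordinates of correlation $t$ with probability at least $(1-t)/(2\pi)$ (Theorem 1). This holds whatever the number of other coordinates and their correlations. It follows that $\mathrm E[Z_H]\ge Z_{SD}/\pi$. The constant improves to 0.424 when $Z_{SD}$ is sufficiently close to $W$. In the inequality for pairs, the factor $1/\pi$ cannot be raised to 0.39.

3. **In rank two the loss is exactly one half.** For matrices of rank at most two, the median separates a pair with at least half the probability with which zero separates it, and this is sharp (Theorem 2).

We do not determine the exact worst-case ratio in general rank. Our lower bounds analyze this particular heuristic; they do not improve the best approximation ratio known for (GB).

## 2 The semidefinite relaxation and the heuristic

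Let $e$ be the vector of ones and $d(X)$ the diagonal of $X=\{x_{ij}\}$. The relaxation of (GB) is

$$
\text{(SDP)}\qquad
\begin{aligned}
Z_{SD}=\ \text{Maximize}\quad & Z(X):=\tfrac12\sum_{i<j}c_{ij}(1-x_{ij})\\
\text{subject to}\quad & e'Xe=0,\quad d(X)=e,\quad X\succeq0 .
\end{aligned}
$$

A *correlation matrix* is a matrix satisfying the last two constraints. It is the Gram matrix of unit vectors $v_1,\ldots,v_n\in\Re^d$, and it is feasible exactly when $\sum_kv_k=0$. We have $W/2\le Z_{GB}\le Z_{SD}\le W$.

**The order statistics heuristic (H3)**

1. Find an optimal solution $X$ of (SDP).
2. Draw $x\sim N(0,X)$. Equivalently, draw a standard normal $g\in\Re^d$ and put $x_k=v_k'g$.
3. Sort the $x_k$, breaking ties uniformly at random. Return the bisection into the upper and lower halves.

Steps 2 and 3 make sense for any correlation matrix $X$. Let $P_{ij}(X)$ be the probability that they put $i$ and $j$ in different halves.

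We record two lemmas for building examples. The first completes any list of unit vectors of even length to a feasible solution.

**Lemma 1** *Let $d\ge2$, let $p,b\in\Re^d$ with $\|p\|=1$, and let $\eta>0$. For all large $K$ there are $4K$ unit vectors with sum $-b$, of which $2K$ lie within distance $\eta$ of $p$ and $2K$ lie within distance $\eta$ of $-p$.*

**Proof.** Put $q_\pm=\pm(1-K^{-1/2})p-b/(4K)$. For large $K$ we have $\|q_\pm\|\le1$. Choose $r_\pm\perp q_\pm$ with $\|q_\pm\|^2+\|r_\pm\|^2=1$, and take $K$ copies of each of $q_++r_+$, $q_+-r_+$, $q_-+r_-$ and $q_--r_-$. Their sum is $-b$. As $K\to\infty$ we have $q_\pm\to\pm p$ and $r_\pm\to0$. ■

The second lemma makes an optimal solution unique.

**Lemma 2** *Let $\bar X$ be optimal for (SDP), with vectors $v_k\in\Re^d$ such that the matrices $v_kv_k'$ span the symmetric $d\times d$ matrices. Then the weights can be increased by an arbitrarily small total amount so that $\bar X$ becomes the only optimal solution.*

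**Proof.** Write $\bar X=V'V$ with $V=(v_1,\ldots,v_n)$, and let $\Pi$ be the orthogonal projection onto the kernel of $\bar X$. Every feasible $X$ has $\langle\Pi,X\rangle\ge0$. If equality holds, the range of $X$ lies in that of $\bar X$, so $X=V'BV$ for a symmetric $B$. Then $v_k'(B-I)v_k=0$ for all $k$, which gives $B=I$. Thus $\bar X$ is the unique feasible minimizer of $\langle\Pi,X\rangle$.

Put $\Delta_{ij}=2+\Pi_{ij}>0$. A feasible $X$ has $\sum_{i<j}x_{ij}=-n/2$, so

$$\sum_{i<j}\Delta_{ij}x_{ij}=-n+\tfrac12\big(\langle\Pi,X\rangle-\operatorname{trace}\Pi\big).$$

Hence $\bar X$ is the unique optimum for the weights $\Delta$, and therefore for $c+\epsilon\Delta$ for every $\epsilon>0$. ■

## 3 The median of a multivariate normal vector

Let $\gamma$ denote standard Gaussian measure, in any dimension, and $\Phi$ the standard normal distribution function. We use two classical facts about measurable sets $A$ and $B$.

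- **Isoperimetric inequality** (Borell [3], Sudakov and Tsirel'son [11]). If $h\ge0$ and every point of $B$ is at distance more than $h$ from every point of $A$, then $1-\gamma(B)\ge\Phi(\Phi^{-1}(\gamma(A))+h)$.
- **Shift inequality** (a form of the Neyman–Pearson lemma; see Kuelbs and Li [9]). For every vector $w$, we have $\gamma(A+w)\ge\Phi(\Phi^{-1}(\gamma(A))-\|w\|)$.

### 3.1 Arbitrary correlations

**Theorem 1** *Let $X$ be a correlation matrix of even order, and let $x_{ij}=\cos2\phi$ with $0<\phi\le\pi/2$. Let $\tau$ be the unique solution in $(0,\phi)$ of*

$$\sin(\tau/2)=\sin^2(\phi-\tau/2).\tag{1}$$

*Then*

$$P_{ij}(X)\ \ge\ \frac{\tau}{\pi}\ \ge\ \frac1\pi\cdot\frac{1-x_{ij}}2 .$$

The left side of (1) increases with $\tau$ and the right side decreases. Comparing them at $0$ and at $\phi$ shows that $\tau$ exists and is unique. It depends continuously on $\phi$.

We may assume that $X$ is nonsingular. Indeed, let $\xi$ be an independent standard normal vector. As $\delta\to0$, the order of the coordinates of $\sqrt{1-\delta}\,x+\sqrt\delta\,\xi$ becomes that of $x$ with ties broken by $\xi$. Hence $P_{ij}((1-\delta)X+\delta I)\to P_{ij}(X)$.

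Ties now have probability zero, and $\phi<\pi/2$. Define

$$m(g)=\max(v_i'g,\,v_j'g),\qquad E=\{g:\ v_k'g>m(g)\text{ for at least }n/2\text{ indices }k\}.$$

Up to null sets, $E$ is the event that $i$ and $j$ are both in the lower half, and $-E$ is the event that both are in the upper half. Therefore

$$P_{ij}(X)=1-2\gamma(E).\tag{2}$$

The proof rests on two lemmas. The first is the only place where the other $n-2$ vectors enter.

**Lemma 3** *If $g,\hat g\in E$, then there is an index $k$ with $v_k'g>m(g)$ and $v_k'\hat g>m(\hat g)$. Consequently,*

$$\|g+\hat g\|>m(g)+m(\hat g).$$

**Proof.** Two sets of at least $n/2$ indices, both avoiding $i$ and $j$, have a common element $k$. Add the two inequalities and use $\|v_k\|=1$. ■

Next we replace $E$ by a planar set of equal measure, in the manner of Ehrhard's Gaussian symmetrization. Choose orthonormal vectors $a,b$ with

$$v_i=a\cos\phi+b\sin\phi,\qquad v_j=a\cos\phi-b\sin\phi .$$

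Write $g=sb+y$ with $y\perp b$, so that $m(g)=a'y\cos\phi+|s|\sin\phi$. Put

$$E_s=\{y\perp b:\ sb+y\in E\},\qquad E^*=\{(s,z)\in\Re^2:\ \Phi(-z)<\gamma(E_s)\}.$$

By Fubini's theorem, $\gamma(E^*)=\gamma(E)$.

**Lemma 4**

**(a)** *If $(s,z)\in E^*$, then $z>-|s|\cot\phi$.*

**(b)** *If $s,t>0$ and both $(s,z)$ and $(-t,\hat z)$ belong to $E^*$, then*

$$z+\hat z>h:=\frac{2\sqrt{st}-(s+t)\cos\phi}{\sin\phi}.$$

**Proof.** (a) Let $r=2|s|\cot\phi$. If $y,\hat y\in E_s$ satisfied $y+\hat y=ra$, both sides of the inequality in Lemma 3 would equal $2|s|/\sin\phi$. Thus $-E_s$ and $E_s-ra$ are disjoint. The shift inequality gives

$$\Phi(z)>1-\gamma(E_s)\ge\gamma(E_s-ra)\ge\Phi(-z-r),$$

so $z>-r/2$.

(b) For $y\in E_s$ and $\hat y\in E_{-t}$, Lemma 3 says that $Y=y+\hat y$ satisfies

$$\sqrt{(s-t)^2+\|Y\|^2}>(s+t)\sin\phi+a'Y\cos\phi.\tag{3}$$

On the other hand,

$$\sqrt{(s-t)^2+h^2}=\frac{s+t-2\sqrt{st}\cos\phi}{\sin\phi}=(s+t)\sin\phi-h\cos\phi.\tag{4}$$

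If $h\ge0$, then (3) and (4) force $\|Y\|>h$, and we apply the isoperimetric inequality to $E_s$ and $-E_{-t}$. If $h<0$, they force $Y\ne-ha$. In that case $-E_{-t}$ is disjoint from $E_s+ha$, and we apply the shift inequality. Either way,

$$\Phi(\hat z)>1-\gamma(E_{-t})\ge\Phi\big(\Phi^{-1}(\gamma(E_s))+h\big)\ge\Phi(-z+h).$$

■

**Proof of the theorem.** We bound the angular measure of $E^*$ on each circle of radius $r>0$ about the origin. Parametrize the right and left halves of the circle by

$$(r\cos\beta,\ r\sin\beta)\quad\text{and}\quad(-r\cos\hat\beta,\ r\sin\hat\beta),\qquad \beta,\hat\beta\in(-\pi/2,\pi/2).$$

By Lemma 4(a), points of $E^*$ have parameter greater than $\phi-\pi/2$. This leaves two arcs, each of angle $\pi-\phi$. By Lemma 4(b), if both displayed points are in $E^*$, then

$$\cos(\beta-\phi)+\cos(\hat\beta-\phi)>2\sqrt{\cos\beta\cos\hat\beta}.\tag{5}$$

Let $\psi=\phi-\tau/2$. We pair the points with parameters

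$$\beta=\tau/2+\sigma,\qquad\hat\beta=\tau/2-\sigma,\qquad|\sigma|<\pi/2-\psi .$$

Since $\tau<\phi$, these points lie in the two arcs. For such a pair, (5) reads

$$\cos\psi\cos\sigma>\sqrt{\cos^2\sigma-\sin^2(\tau/2)}.$$

This gives $\sin(\tau/2)>\sin\psi\cos\sigma>\sin^2\psi$, contradicting (1). So $E^*$ misses at least one point of each pair, and its angular measure is at most

$$2(\pi-\phi)-(\pi-2\psi)=\pi-\tau .$$

Therefore $\gamma(E^*)\le(\pi-\tau)/(2\pi)$, and (2) yields $P_{ij}(X)\ge\tau/\pi$.

It remains to show that $\tau\ge\sin^2\phi=(1-x_{ij})/2$. Put $u=\sin(\tau/2)$, so that $\sin\psi=\sqrt u$. The addition formula and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\sin^2\phi&=u(1-u)\big(\sqrt{1+u}+\sqrt u\big)^2\\
&\le u(1-u)\big(\tfrac32(1+u)+3u\big)\\
&=\tfrac u2(3-3u)(1+3u)\ \le\ 2u\ \le\ \tau .
\end{aligned}
$$

■

**Corollary 1** *For nonnegative weights, Heuristic H3 has the following properties.*

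**(a)** $\mathrm E[Z_H]\ge Z_{SD}/\pi$.

**(b)** *There is an absolute constant $\epsilon_0>0$ such that $\mathrm E[Z_H]\ge0.424\,W$ whenever $Z_{SD}\ge(1-\epsilon_0)W$.*

**Proof.** Part (a) follows by summing Theorem 1 over the edges. Under the hypothesis of (b), the edges with $(1+x_{ij})/2>\sqrt{\epsilon_0}$ have total weight at most $\sqrt{\epsilon_0}\,W$. On the other edges, $\phi\to\pi/2$ uniformly as $\epsilon_0\to0$. At $\phi=\pi/2$, equation (1) gives

$$\frac\tau\pi=\frac2\pi\arcsin\frac{\sqrt5-1}2=0.42414\ldots$$

■

### 3.2 Matrices of rank two

Sign rounding separates two coordinates of correlation $\cos2\phi$ with probability $2\phi/\pi$ [7]. In the plane, the median retains exactly half of this in the worst case.

**Theorem 2** *Let $X$ be a correlation matrix of even order and rank at most two, and let $x_{ij}=\cos2\phi$ with $0<\phi\le\pi/2$. Then $P_{ij}(X)\ge\phi/\pi$. For each $\phi$ this bound is best possible, even among matrices feasible for (SDP).*

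**Proof.** Suppose first that the vectors $v_k\in\Re^2$ are distinct. Then (2) and Lemma 3 apply, so any two points of $E$ lie in a common cone

$$\{g:\ (v_k-v_i)'g>0,\ (v_k-v_j)'g>0\}.$$

By the inscribed angle theorem, the angle between $v_k-v_i$ and $v_k-v_j$ is $\phi$ or $\pi-\phi$. The cone therefore has opening at most $\pi-\phi$. Consequently, every point of $E$ makes an angle of at least $\phi$ with every point of $-E$.

If $E$ is empty there is nothing to prove. Otherwise, each of the two half circles from a point of $E$ to its opposite contains a gap of angle at least $\phi$ outside $E\cup-E$. Since $E$ is a cone, $P_{ij}(X)\ge2\phi/(2\pi)$.

If some vectors coincide, rotate each $v_k$ through the angle $\delta\xi_k$, with independent standard normal $\xi_k$, and let $\delta\to0$. For almost every $g$, this breaks the ties uniformly at random.

For sharpness, let $v_1,v_2$ make the angle $2\phi$, and let $p$ be an interior point of an arc of length $2\pi-2\phi$ joining them. Take $v_1$, $v_2$ and four copies of $p$, and complete the list by Lemma 1. More than half of the vectors are within $\eta$ of $p$, so both middle order statistics are within $\eta\|g\|$ of $p'g$. As $\eta\to0$, $P_{12}$ tends to the probability that $(v_1-p)'g$ and $(v_2-p)'g$ have opposite signs. This probability is $\phi/\pi$. ■

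Thus $\alpha/2=0.4392\ldots$ is the largest constant $\rho$ such that Steps 2 and 3 give $\mathrm E[Z_H]\ge\rho Z(X)$ for all nonnegative weights and all feasible $X$ of rank at most two.

### 3.3 Weak correlations

The reasoning of Bertsimas and Ye is valid when most pairs are nearly uncorrelated. The following second-moment argument is of the kind used in [10].

**Proposition 1** *Let $X$ be the optimal solution used by H3, and let $\nu=n^{-2}\sum_{i,j}x_{ij}^2$. Then $\mathrm E[Z_H]\ge(\alpha-8\nu^{1/3})Z_{SD}$.*

**Proof.** We may assume $\nu<1$. Choose $t$ with $\Pr(|x_1|\le t)=\nu^{1/3}$, and let $F$ be the fraction of coordinates exceeding $t$. Then $\mathrm E[F]=(1-\nu^{1/3})/2$. The Hermite expansion of the indicator of $(t,\infty)$ gives

$$\mathrm{Var}[F]=\sum_{k\ge1}a_k^2\,n^{-2}\sum_{i,j}x_{ij}^k,\qquad\sum_{k\ge1}a_k^2\le\tfrac14 .$$

The term $k=1$ vanishes because $e'Xe=0$. Hence $\mathrm{Var}[F]\le\nu/4$, and Chebyshev's inequality gives $\Pr(F\ge1/2)\le\nu^{1/3}$. The same holds for the fraction of coordinates below $-t$.

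Outside these two events, H3 agrees with sign rounding on every node with $|x_k|>t$. Each edge therefore loses probability at most $4\nu^{1/3}$ relative to sign rounding. Finally, $W\le2Z_{SD}$. ■

## 4 Counterexamples to the conjecture

A zero mean does not make the median small. If slightly more than half of the vectors are near $p$ and almost all the others are near $-p$, the sum can vanish while the median stays near $p'g$. We now produce this situation at the optimum of (SDP).

We use the following observation. Consider a triangle with weight 1 on the edge $\{1,2\}$ and weight $\kappa$ on the edges $\{1,3\}$ and $\{2,3\}$. Its contribution to $Z(X)$ is

$$\text{constant}-\tfrac14\|v_1+v_2+\kappa v_3\|^2.\tag{6}$$

It is therefore maximized by any unit vectors with $v_1+v_2+\kappa v_3=0$.

### 4.1 Every outcome can be poor

**Theorem 3** *For every $\epsilon>0$ there is a graph with nonnegative weights for which (SDP) has a unique optimal solution, this solution has rank two, and*

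$$Z_H\le(1/2+\epsilon)Z_{GB}$$

*for every nonzero $g\in\Re^2$ and every way of breaking ties.*

**Proof.** Let $\delta>0$ be small and $\kappa=2\sin\delta$. Take two disjoint triangles as in (6), with heavy edges $\{1,2\}$ and $\{4,5\}$. Assign the vectors

$$
\begin{array}{lll}
v_1=(\cos\delta,\ \sin\delta),& v_2=(-\cos\delta,\ \sin\delta),& v_3=(0,-1),\\
v_4=(\cos\delta,\ -\sin\delta),& v_5=(-\cos\delta,\ -\sin\delta),& v_6=(0,1).
\end{array}
$$

Both triangles attain their maximum.

Let $p=(1,0)$. The segments $[v_1,v_2]$ and $[v_4,v_5]$ lie strictly to the left of $p$ and on opposite sides of the horizontal axis. So no line through $p$ meets both. The lines meeting both segments form a compact family. Hence there is $\eta>0$ such that none of them meets the closed disc of radius $\eta$ about $p$.

Add eight isolated nodes with vector $p$, and then $4K$ isolated nodes from Lemma 1, so that all the vectors sum to zero. The resulting matrix is feasible, and it is optimal by (6). The matrices $v_1v_1'$, $v_3v_3'$ and $v_4v_4'$ span the symmetric $2\times2$ matrices. By Lemma 2 we can make the solution unique by adding total weight at most $\delta$.

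Now $n=14+4K$, and at least $8+2K>n/2$ of the vectors lie in the disc. Fix $g\ne0$ and any resulting bisection. Choose $t$ with $x_k\ge t$ on the upper half and $x_k\le t$ on the lower half.

The disc contains vectors from both halves, so the line $\{w:\ w'g=t\}$ meets it. This line also meets the segment of every edge that is cut. Therefore at most one heavy edge is cut, and $Z_H\le1+4\kappa+\delta$. Some bisection cuts both heavy edges, so $Z_{GB}\ge2$. Taking $\delta$ small proves the theorem. ■

In particular, keeping the best of many samples, as in the experiments of [2], cannot give a worst-case ratio above $1/2$.

### 4.2 The expected ratio can be below one half

In high dimension the bound of Theorem 2 fails. The maximum of many small independent normal variables is nearly constant, and this lets us shift the median by a fixed amount.

**Theorem 4** *Let $\pi/3\le\phi<\pi/2$. There is a feasible solution $X$ of (SDP) with $x_{12}=\cos2\phi$ and*

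$$P_{12}(X)<\frac\phi\pi-0.041 .$$

*Its vectors satisfy the spanning condition of Lemma 2, and $v_1+v_2+(2\cos\phi)v_3=0$.*

**Proof.** We describe the vectors, identify the median, and then compute the limiting probability.

*The vectors.* Work in $\Re^2\times\Re^N$, write $g=(s,y,\xi_1,\ldots,\xi_N)$, and let $e_1,\ldots,e_N$ be the coordinate vectors of the second factor. In the first factor put

$$v_1=(1,0),\quad v_2=(\cos2\phi,-\sin2\phi),\quad p=(\cos\omega,\sin\omega),\quad w=(3/5,4/5),$$

where $0<\omega<\pi-2\phi$. Set

$$\lambda=2\sin\phi+\cos\phi\ge2,\qquad\mu=0.24\lambda,\qquad\delta=\mu/\sqrt{2\ln N},$$

and, for large $N$, let $w_k=\sqrt{1-\delta^2}\,w+\delta e_k$ for $k=1,\ldots,N$.

The list of vectors has three parts.

1. An even number $R$ of unit vectors that satisfy the spanning condition and include $v_1$, $v_2$ and $v_3=-(v_1+v_2)/(2\cos\phi)$.
2. For an even $L>R$, exactly $L$ copies of each $w_k$ and $L(N-1)$ copies of $p$.
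3. The $4K$ vectors of Lemma 1, with accuracy $\eta$ and $2K\ge L$, which make the total sum zero.

Thus $n=R+L(2N-1)+4K$, and $n/2<LN+2K$.

*The median.* By the symmetry $g\mapsto-g$, it suffices to consider $p'g>0$. Let $[t]$ denote the point of the interval $[-p'g,\,p'g]$ nearest to $t$. Replace the vectors of the third part by $\pm p$. This changes each order statistic by at most $\eta\|g\|$. We claim that both middle order statistics then equal

$$T_N=\big[\max_k w_k'g\big].$$

The $L(N-1)+2K$ copies of $p$ have value at least $T_N$. So do either the $L$ copies of a maximizing $w_k$ or the $2K$ copies of $-p$. Hence at least $LN+2K$ values are at least $T_N$.

Similarly, the $2K$ copies of $-p$ have value at most $T_N$. So do either all $LN$ copies of the $w_k$ or all the copies of $p$. Hence at least $LN+2K$ values are at most $T_N$, which proves the claim.

Let $\ell=(3s+4y)/5$. Since $\max_k\xi_k/\sqrt{2\ln N}\to1$ in probability, $T_N$ converges in probability to $T=[\ell+\mu]$. Almost surely $T$ differs from both $x_1=s$ and $x_2=s\cos2\phi-y\sin2\phi$. Letting first $\eta\to0$ and then $N\to\infty$, we obtain

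$$P_{12}\to2\Pr\big(p'g>0,\ T\text{ lies strictly between }x_1\text{ and }x_2\big).\tag{7}$$

*The limiting region.* We now let $\omega\to0$. Define the planar sets

$$C=\{y<0,\ x_2<s\},\qquad D_1=\{y>0,\ \ell+\mu<s\},\qquad D_2=\{x_2<s,\ \ell+\mu<x_2\}.$$

Points with $s<0$ eventually have $p'g<0$. Fix a point with $s>0$ and $y\ne0$, and let $\omega$ be sufficiently small.

- If $y>0$, then $x_2<s<p'g$. The event in (7) requires $T<s$, so the point lies in $D_1$.
- If $y<0$, then $T\le p'g<s$. Also $x_2+s>0$, so $-p'g<x_2$. The event requires $x_2<T$, so the point lies in $C\setminus D_2$.

The set $C$ is a cone of opening $\phi$. Put $D(c)=\{(s,y):y>0,\ s>c+2y\}$. Since $s-\ell=\frac25(s-2y)$, we have $D_1=D(0.6\lambda)\subseteq D(1.2)$.

In the rotated coordinates $\tilde s=s\cos\phi-y\sin\phi$ and $\tilde y=s\sin\phi+y\cos\phi$,

$$s-x_2=2\tilde y\sin\phi,\qquad x_2-\ell=\tfrac25\lambda(\tilde s-2\tilde y).$$

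So $D_2$ is $D(0.6)$ in these coordinates. In the same coordinates $C$ consists of the polar angles in $(0,\phi)$, and $\arctan(1/2)<\phi$. Hence $D_2\subset C$. By Fatou's lemma, the upper limit of the right side of (7) is at most

$$\frac\phi\pi-2\big(\gamma(D(0.6))-\gamma(D(1.2))\big).\tag{8}$$

*The numerical bound.* We have $\gamma(D(c))=\mathrm E[\Phi((s-c)_+/2)-1/2]$. For $t\ge0$,

$$t-t^3/6\le\sqrt{2\pi}\,\big(\Phi(t)-1/2\big)\le t.$$

We also have the identities

$$\mathrm E[(s-c)_+]=\Phi'(c)-c\,\Phi(-c),\qquad\mathrm E[(s-c)_+^3]=(c^2+2)\Phi'(c)-(c^3+3c)\Phi(-c).$$

The amount subtracted in (8) is therefore at least

$$
\frac{\mathrm E[(s-0.6)_+]-\frac1{24}\mathrm E[(s-0.6)_+^3]-\mathrm E[(s-1.2)_+]}{\sqrt{2\pi}}
\ \ge\ \frac{0.16867-0.00973-0.05611}{\sqrt{2\pi}}\ >\ 0.041 .
$$

Choosing $\omega$ small, then $N$ large, and then $\eta$ small completes the proof. ■

**Corollary 2**

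**(a)** *For every $\epsilon>0$ there is a graph with nonnegative weights such that $Z_{GB}\ge(1-\epsilon)W$, (SDP) has a unique optimal solution, and $\mathrm E[Z_H]<0.46\,Z_{GB}$.*

**(b)** *There is a feasible $X$ with $P_{12}(X)<0.39\,(1-x_{12})/2$.*

**Proof.** For (a), take $X$ from Theorem 4 with $\phi$ close to $\pi/2$. Put the triangle of (6) on the nodes $1,2,3$, with $\kappa=2\cos\phi$, and leave the other nodes isolated. Then $X$ is optimal. By Lemma 2, adding total weight at most $\kappa$ makes it the unique optimum. Now $Z_{GB}\ge1$, $W\le1+3\kappa$ and $\mathrm E[Z_H]<0.459+3\kappa$, and $\kappa$ is as small as we please.

For (b), take $\phi=\pi/3$ and note that $(1/3-0.041)/(3/4)<0.39$. ■

### 4.3 Stronger relaxations

Adding valid inequalities to (SDP) does not by itself restore the conjectured ratio, if any optimal matrix may be used in Step 1.

**Proposition 2** *For the graph with $n$ nodes and the single unit edge $\{1,2\}$, there is a convex combination $X$ of matrices $\chi\chi'$, each $\chi\in\{-1,1\}^n$ being an optimal bisection, such that $P_{12}(X)\to1/2$ as $n\to\infty$.*

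**Proof.** Divide the isolated nodes into a set $A$ of size $n/2+1$ and a set $B$ of size $n/2-3$. Let $\xi,\zeta$ be independent random signs. Put $\chi_1=\xi$, $\chi_2=-\xi$, and $\chi_k=-\zeta$ on $B$. On $A$ put $\chi_k=\zeta$, except at two uniformly chosen nodes, which receive $-\zeta$. Then $\chi$ is always an optimal bisection. Let $X=\mathrm E[\chi\chi']$.

As vectors for $X$ we may use the random variables $\chi_k$, viewed in $L^2$. Those with $k\in A$ are at distance $\sqrt{8/|A|}$ from $\zeta$. Their normal coordinates therefore all differ by $O(\sqrt{\ln n/n})$, with probability tending to one, from the normal variable $x_0$ corresponding to $\zeta$. Since $|A|>n/2$, so do both middle order statistics. Finally, $x_2=-x_1$ and $x_0$ is independent of $x_1$, so $P_{12}(X)\to\Pr(|x_0|<|x_1|)=1/2$. ■

## 5 Summary of the bounds

Table 1 collects the results. In the second row, "nearly perfect" means $Z_{SD}\ge(1-\epsilon_0)W$, with $\epsilon_0$ as in Corollary 1. The last two rows concern Steps 2 and 3 applied to a feasible matrix that need not be optimal.

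| Setting | Worst-case quantity | At least | At most |
|---|---|---|---|
| Optimal $X$ | $\mathrm E[Z_H]/Z_{GB}$ | $1/\pi$ | 0.46 |
| Optimal $X$, nearly perfect | $\mathrm E[Z_H]/Z_{GB}$ | 0.424 | 0.46 |
| Optimal $X$, unlimited repetition | best $Z_H/Z_{GB}$ | $1/\pi$ | $1/2$ |
| Feasible $X$ | $\mathrm E[Z_H]/Z(X)$ | $1/\pi$ | 0.39 |
| Feasible $X$, rank at most two | $\mathrm E[Z_H]/Z(X)$ | $\alpha/2$ | $\alpha/2$ |

Table 1: Worst-case performance of median rounding for nonnegative weights.

The exact constants in the first four rows remain open. In particular, we do not know whether unlimited repetition always attains half of the optimum.
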